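# The Fineness of Linear Regions of Random Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fineness of a ReLU network is the volume of its largest linear region. Esaki, Nakahara and Matsushima introduced it and showed that well-chosen parameters make it exponentially small in the depth. We ask what fineness most parameters give. For Gaussian networks with $d$ inputs and $L$ hidden layers of width $n\to\infty$, we find its exact asymptotics, including the constant, up to depths exponential in $n$. The fineness is $C_d(\log(nL)/(nL))^d$ when $L\ll n/\log n$, and $C_d(\log^2 n/(2n^2))^d$ when $L\gg n/\log n$. An explicit trigonometric curve joins these regimes. Thus additional layers stop shrinking the largest region at depth of order $n/\log n$. For a given number of units, no depth is asymptotically better than one hidden layer.

## I. Introduction

Linear regions are a standard tool for comparing deep and shallow ReLU networks. Their number can grow exponentially with depth [2], but a large number does not prevent one region from covering much of the domain. For this reason Esaki, Nakahara and Matsushima [1] proposed the *fineness*, the relative volume of the largest region, and proved that its minimum over the parameters decays exponentially with depth. Their other criterion, which concerns approximation, asks how many parameters are good. We combine the two ideas and ask for the fineness given by most parameters.

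Two lines of research are closest to this question. The first counts regions of random networks. Hanin and Rolnick [3], [4] bounded the mean boundary volume and the mean number of regions polynomially in the number $N$ of units. Özkan and Hirsch [5] studied large deviations of region growth. A count of order $N^d$ gives a lower bound of order $N^{-d}$ on the fineness, and no upper bound. The second line studies large cells of Poisson hyperplane tessellations [6], [7], which are the analogue of one hidden layer. We know of no earlier result giving even the order of the largest region of a random deep network.

In this paper, we determine it to first order. A large region can arise because the units happen to miss some place, or because the network contracts that place and makes it a smaller target for later layers. Contraction is too unlikely to matter below depth $n/\log n$. Far above that depth, the two effects contribute equally.

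We use several known ideas. Urysohn's inequality controls the shape of a large cell, as in [6]. The Jacobian at one input is treated as a product of random matrices, as in [8]. The angle between two inputs follows the kernel of [9], with fluctuations handled by martingales, as in [10]; see also [11]. The main difficulty is that all inputs share the same weights, so rare events at different inputs are dependent. We handle this by dividing the weight of each rare event by a conditional expectation, which we estimate through a determinant.

Our contributions are the following.

1. We find the exact asymptotic fineness of random networks in every fixed input dimension, including the whole transition at depth $n/\log n$ (Theorem 1).
2. We show that deepening gives no advantage in typical fineness for a given number of units, and we compute the loss (Corollary 1).

## II. Definitions and Theoretical Facts

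### A. Random Deep Neural Networks

Fix $d\ge1$. For $x\in[0,1]^d$, let
$$h_0(x)=(x,1),\qquad h_l(x)=(W_lh_{l-1}(x))^+,\qquad F(x)=v^\top h_L(x).$$
Here $z^+$ is the coordinatewise positive part, every $W_l$ has $n$ rows, and all entries of $v,W_1,W_2,\dots$ are independent standard normal variables. There are $N=nL$ hidden units. The first layer has Gaussian biases and the other layers have zero biases. Rescaling a layer does not change the regions, so the model includes He initialization applied to $(x,1)$.

All limits are taken as $n\to\infty$. We write *w.h.p.* for probability tending to one. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$, and its complement holds *w.o.p.* (with overwhelming probability). Estimates are uniform in the inputs, so polynomially many w.o.p. statements may be used together. Constants $c,C>0$ may depend on $d$ and other fixed parameters. For matrices, $|\cdot|$ is the Frobenius norm. We put $\tau=n/\log n$.

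### B. Linear Regions

**Definition 1** ([1], [2]). A *linear region* is a connected component of the set of points of $(0,1)^d$ near which $F$ is affine. The *fineness* $I(F)$ is the largest volume of a linear region.

An *activation region* is a nonempty set on which all $N$ pre-activations have prescribed strict signs. It is open and convex. Let $I_L$ be the largest volume of an activation region within the cube. It is nonincreasing in $L$.

**Lemma 1.** If $L\le2^{n/(d+2)}$, then $I(F)=I_L$ w.h.p.

**Proof of Lemma 1.** We use sign symmetry, as in [8], [12]. Fix an activation pattern of the first $l$ layers. It turns the pre-activations into $nl$ affine functions of $x$. Negating the incoming and outgoing weights of a unit negates its function and preserves the others. At most $(nl+1)^d$ strict sign vectors occur, so the pattern is realized with probability at most $2^{-nl}(nl+1)^d$.

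Sum over the patterns whose last layer is entirely inactive, and then over $l$. The probability that some layer vanishes on an open set is at most $L2^{-n}(N+1)^d=o(1)$. Otherwise, almost every input lies in an activation region with an active unit in every layer. Distinct patterns of this kind have distinct sets of active paths, so their gradients of $F$ differ almost surely. Hence the activation regions are the linear regions. ∎

### C. The Local Geometry of the Layers

In the next definition, $W_1$ may have any number of columns.

**Definition 2.** A *probe* consists of a unit vector $a_0$ and a matrix $M_0$ with $d$ orthonormal columns orthogonal to $a_0$. It evolves by
$$g_l=W_la_{l-1},\qquad a_l=\frac{g_l^+}{|g_l^+|},\qquad M_l=\frac{\Pi_lW_lM_{l-1}}{|g_l^+|},$$
where $D_l=\operatorname{diag}(1[g_l>0])$ and $\Pi_l=D_l-a_la_l^\top$. Let $k_l$ be the rank of the orthogonal projection $\Pi_l$, and put
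$$c_l=\frac12\sum_{j\le l}\log\frac{k_j}{|g_j^+|^2},\qquad \hat M_l=e^{-c_l}M_l .$$

Thus $\hat M_l=\Pi_lW_l\hat M_{l-1}/\sqrt{k_l}$. Given the earlier layers, $W_lM_{l-1}$ is independent of $g_l$. In estimates for $l\le n$, we stop the probe on the negligible event that some $k_l<n/4$.

**Example 1.** For an input $x$, let $a_0=h_0(x)/|h_0(x)|$. Factor its derivative in $x$ as $M_0R_x$, where $M_0$ has orthonormal columns. This gives the *probe at $x$*. Both $R_x$ and $R_x^{-1}$ are bounded, and
$$|\det R_x|=(1+|x|^2)^{-(d+1)/2}.\tag{1}$$
On the activation region of $x$, induction gives
$$h_l(x+R_x^{-1}u)=|h_l(x)|\big((1+\alpha_lu)a_l+M_lu\big),\qquad \alpha_l-\alpha_{l-1}=\frac{a_l^\top W_lM_{l-1}}{|g_l^+|},\tag{2}$$
with $|\alpha_0|\le C$.

**Lemma 2.** Consider two probes, the second marked by primes. Let $\phi_l$ be the angle between $a_l$ and $a_l'$, with $0<\phi_0\le\pi/2$. Fix a unit vector $u$ and $0<\delta<1/4$. The following hold w.o.p. for $l\le n$.

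(a) Both $|\log|M_lu||$ and $|c_l|$ are at most $\log^{2/3}n$. If $T=o(\tau)$, then $M_l^\top M_l=\mathrm{Id}+o(1)$ for $l\le T$.

(b) $\phi_l=n^{o(1)}/(\phi_0^{-1}+l)$. For $l\le n^{1-\delta}$, the factor $n^{o(1)}$ lies in $[c,C]$.

(c) $|c_l-c_l'|\le n^{-1/3}$.

(d) If $M_0=M_0'$ and $\phi_0\le n^{-3/2}$, then $|M_l-M_l'|\le n^{-1/5}$.

(e) If $\phi_0\ge n^{-1+3\delta}$, then at $l=\lfloor n^{1-\delta}\rfloor$,
$$|M_l^\top a_l'|+|M_l'^\top a_l|\le n^{-c}\sin\phi_l,\qquad |M_l^\top M_l'|\le n^{-c}.$$

Moreover, if $T=o(n)$, then $\max_{l\le T}|c_l|\le(T/n)^{1/4}$ w.h.p.

**Proof of Lemma 2.** Call a sequence *noise* if it agrees w.o.p. with an adapted sequence whose terms are $O(\log n/\sqrt n)$ and have conditional mean and variance $O(1/n)$. By Freedman's inequality [13], the partial sums of such a sequence up to time $T$ exceed $CT/n+t$ in absolute value with probability at most
$$2\exp\left(-\frac{ct^2}{T/n+t\log n/\sqrt n}\right).\tag{3}$$
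Hence, w.o.p., sums of noise over subintervals of $[1,T]$ are at most $\log^{2/3}n$ if $T\le n$. They are $o(1)$ if $T=o(\tau)$, and at most $n^{-\delta/3}$ if $T\le n^{1-\delta}$.

Noise arises as follows. Let $w_i$ be the rows of the next layer. Let $\psi(w)$ be a vector of boundedly many uniformly sub-Gaussian features, and put $G=\frac2n\sum_i\psi(w_i)\psi(w_i)^\top$. If $f$ has bounded $C^2$ norm within a fixed distance of $\mathbb EG$, then $f(G)-f(\mathbb EG)$ is noise. This follows from Bernstein's inequality and Taylor's formula.

Write $a'=a\cos\phi+e\sin\phi$ with $e\perp a$. Let $m,m'$ be the normalizations of $Mu$ and $M'u'$, for fixed $u,u'$. We use the features
$$1[w\cdot a>0],\qquad \psi_a=(w\cdot a)^+,\qquad \psi_m=1[w\cdot a>0]\,w\cdot m,\qquad \psi_e=\frac{\psi_{a'}-\psi_a\cos\phi}{\sin\phi},$$
and their primed versions. Note that $|\psi_e|\le|w\cdot e|$, however small $\phi$ is. We have $2\mathbb E\psi_a^2=2\mathbb E\psi_m^2=1$ and $\mathbb E\psi_a\psi_m=0$. Therefore the increments of $\log|M_lu|$ and $c_l$ are noise. Polarization and (3) give (a) and the last assertion.

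*Part (b).* The kernel formula [9] states that
$$2\mathbb E\psi_a\psi_{a'}=\cos\Phi,\qquad \cos\Phi:=\cos\phi+\frac{\sin\phi-\phi\cos\phi}{\pi}.\tag{4}$$
Here $0<\Phi<\phi$ and $\Phi=\phi-\phi^2/(3\pi)+O(\phi^3)$. The Gram determinant of $\psi_a,\psi_e$ under $2\mathbb E$ is $(\sin\Phi/\sin\phi)^2\ge c$. Thus $\sigma_l=\sin\phi_l$ satisfies
$$\log\sigma_l-\log\sigma_{l-1}=-\kappa_l\sigma_{l-1}+\text{noise},\qquad c\le\kappa_l\le C.$$
If $\nu_l$ is the accumulated noise, the increment of $e^{\nu_l}/\sigma_l$ lies between $ce^{\nu_{l-1}}$ and $Ce^{\nu_{l-1}}$. Summing gives (b).

*Part (c).* A reflection exchanges $a$ and $a'$, so the increments of $c_l-c_l'$ are conditionally symmetric. By Bernstein's inequality and (b), they are w.o.p. bounded by
$$C\log n\,\big(\sqrt{\phi_{l-1}/n}+1/n\big)\le n^{o(1)}/\sqrt{nl}.$$
Truncate at this level and apply Azuma's inequality.

*Part (d).* By (b), $\phi_l\le n^{-3/2+o(1)}$. Let $j_l$ count the entries where $D_l$ and $D_l'$ differ. Each entry differs with conditional probability $\phi_{l-1}/\pi$, so $\sum_{l\le n}j_l\le n^{1/2+o(1)}$ w.o.p. In the formula for $M_l'$, replacing $a_l'$ and $|g_l'^+|$ by $a_l$ and $|g_l^+|$ costs $n^{-3/2+o(1)}$. For $z_l=(M_l-M_l')u$, separating the $j_l$ exceptional rows therefore gives
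$$|z_l|^2\le\frac{|D_lW_lz_{l-1}|^2}{|g_l^+|^2}+j_ln^{-1+o(1)}+n^{-3/2+o(1)}.$$
The first term equals $e^{\text{noise}}|z_{l-1}|^2$. Iteration yields $|z_l|^2\le n^{-1/2+o(1)}$.

*Part (e).* Put $A=m\cdot a'/\sin\phi$, $A'=m'\cdot a/\sin\phi$ and $B=m\cdot m'$. Their next values are smooth functions of $G$, with denominators bounded below at $\mathbb EG$. Differentiating (4) along $m$ and $m'$ gives, with $\phi=\phi_{l-1}$,
$$A_l=\Big(1-\frac\phi\pi\Big)\frac{\sin\phi}{\sin\Phi}A_{l-1}+\text{noise},$$
$$B_l=\Big(1-\frac\phi\pi\Big)B_{l-1}+\frac{\sin\phi}{\pi}A_{l-1}A_{l-1}'+\text{noise}.$$
The first multiplier is $1-2\phi/(3\pi)+O(\phi^2)$. For $n^{1-3\delta}\le l\le n^{1-\delta}$, part (b) places both multipliers in $[0,1-c/l]$. By summation by parts, noise contributes $O(n^{-\delta/3})$ to either recursion. Hence $|A_l|,|A_l'|\le n^{-c}$ for $n^{1-2\delta}\le l\le n^{1-\delta}$. Running the second recursion over this interval gives $|B_l|\le n^{-c}$ at its end. Finally, use (a) and let $u,u'$ range over a basis. ∎

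For $T=o(n)$, call a probe *calm* if $\max_{l\le T}|c_l|\le(T/n)^{1/4}+n^{-1/3}$. By (c) and the last assertion, polynomially many probes with nonnegative initial vectors are w.h.p. all calm.

### D. The Probability of Avoiding All Units

Fix $T\le n$. A *body* is a compact convex set $S\subset\mathbb R^d$ that contains $0$ and has diameter at most $n^{o(1)}/(nT)$.

**Definition 3.** Unit $i$ of layer $l$ *hits* $S$ if $(g_l+W_lM_{l-1}u)_i=0$ for some $u\in S$. Let $p_l$ be the probability of this event given the earlier layers. The body *survives* if no unit of the first $T$ layers hits it. Its *hazard* is $\mathcal H=\mathcal H_T$, where $\mathcal H_l=-n\sum_{j\le l}\log(1-p_j)$.

The process $1[\text{no hit up to layer }l]\,e^{\mathcal H_l}$ is a martingale. Consequently,
$$\mathbb P(S\text{ survives},\ \mathcal H\ge t)\le e^{-t}.\tag{5}$$
Let $\xi$ be its value at time $T$, stopped before $\mathcal H_l$ would exceed $\bar C\log n$. The constant $\bar C$ is taken as large as needed. Then $\mathbb E\xi=1$ and $\xi\le n^{\bar C}$.

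Let $\omega_d$ be the volume of the unit ball, and put
$$\gamma_d=\frac{2\,\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2)},\qquad C_d=(d+1)^{(d+1)/2}\,\omega_d\,(d/\gamma_d)^d .$$
Write $S_\rho$ for the ball of radius $d\rho/\gamma_d$ centred at $0$. Integrating over the relevant coordinate of $g_l$ gives, w.o.p.,
$$p_l=(1+o(1))\sqrt{2/\pi}\;\mathbb E_w\max_{u\in S}w\cdot M_{l-1}u ,$$
where $w$ is standard normal. Urysohn's inequality says that balls minimize mean width at given volume [14]. Together with Jensen's inequality on the sphere, it yields
$$p_l\ge(1-o(1))\,d\rho\,\det(M_{l-1}^\top M_{l-1})^{1/(2d)}\quad\text{if }\operatorname{vol}S\ge\operatorname{vol}S_\rho,\tag{6}$$
$$p_l\le(1+o(1))\sqrt d\,\rho\,|M_{l-1}|\quad\text{if }S=S_\rho.\tag{7}$$

**Lemma 3.** Fix $0<\epsilon<1$ and consider the probe at $x$. The following hold w.o.p. for the first $T$ layers. If $x+R_x^{-1}S$ lies in an activation region, then $S/(1+\epsilon)$ survives. If $S$ survives, then $x+(1-\epsilon)R_x^{-1}S$ lies in an activation region.

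**Proof of Lemma 3.** By (2), the pre-activations are proportional to $(1+\alpha_{l-1}u)g_l+W_lM_{l-1}u$. Comparing signs proves both implications whenever $|\alpha_lu|\le\epsilon$ on $S$ for all $l$. By (2) and Lemma 2(a), $|\alpha_l|\le Tn^{o(1)}$ w.o.p., which suffices. ∎

Call a probability density $\Lambda=\prod_{l\le T}\Lambda_l$ *mild* if $\mathbb E\Lambda^2\le n^C$ and each $\Lambda_l$ is adapted, has conditional mean one, and satisfies $|\Lambda_l-1|\le n^{-1/3}$. Negligible events remain negligible under a mild density, by the Cauchy–Schwarz inequality.

**Lemma 4.** Suppose that two probes with bodies satisfy $\phi_0\ge n^\delta/(nT)$, where $0<\delta<1$ is fixed. Then $\mathbb E\xi\xi'\le1+n^{-\delta+o(1)}$. If $T=n^{1-o(1)}$ and $\Lambda$ is mild, then
$$\mathbb E\Lambda\xi=1+O(n^{-1/4}),\qquad \mathbb E\Lambda\xi\xi'\le1+n^{-1/4}+n^{-\delta+o(1)}.$$

**Proof of Lemma 4.** Stop when Lemma 2(a) or (b) first fails. This changes the expectations negligibly. Before that time, $p_l,p_l'\le n^{o(1)}/(nT)$ and $\phi_{l-1}\ge n^{\delta-o(1)}/(nT)$.

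Apart from a negligible event, a unit hitting both bodies has both pre-activations of size at most $n^{o(1)}/(nT)$. Their joint density is at most $1/\sin\phi_{l-1}$. A double hit therefore has probability $q_l\le n^{-\delta+o(1)}/(nT)$. While both martingales are running, layer $l$ multiplies their product by a factor with conditional mean
$$\left(1+\frac{q_l-p_lp_l'}{(1-p_l)(1-p_l')}\right)^n\le e^{4nq_l}.$$
Otherwise the mean is one. This proves the first claim.

If $T=n^{1-o(1)}$, the one-layer factors of $\xi$ and $\xi\xi'$ are within $n^{o(1)}/T$ of one in conditional $L^1$. Multiplication by $\Lambda_l$ changes their means by at most $n^{-1/3+o(1)}/T$. Multiplying over the layers proves the other claims. ∎

### E. The Cost of Contraction

**Definition 4.** A *profile* with constant costs $K,H>0$ is a sequence $\beta_1\ge\dots\ge\beta_T=0$ such that $T=o(n)$, $T=n^{1-o(1)}$, and
$$\beta_1\sim H\log n,\qquad \frac1{2n}\sum_l\beta_l^2\sim K\log n .$$
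For $1\le l<T$, put $\mu_l=\beta_l-\beta_{l+1}$ and $y_l=-\frac1n\sum_{j\le l}\beta_j$.

A profile describes contraction by the factor $e^{y_l}$. Note that $|y_l|=o(\log n)$. We use two families of profiles, each with an associated $\rho$. Their properties follow by comparing sums with integrals.

**Example 2.** Let $L/\tau\to\lambda\in(0,\infty)$. For $0<\vartheta<\pi/2$, put $\kappa=\vartheta/\lambda$ and
$$T=L,\qquad \beta_l=2\kappa\tan\big(\vartheta(1-l/L)\big)\log n,\qquad \rho=\frac{2\kappa^2}{\tau^2\cos^2\vartheta}.$$
Then $H=2\kappa\tan\vartheta$ and $K=2\kappa(\tan\vartheta-\vartheta)$. Also $e^{y_l}\sim\cos^2\vartheta/\cos^2(\vartheta(1-l/L))$, so $n\rho e^{y_l}\sim\mu_l$ uniformly in $l$.

**Example 3.** For $t_0>0$, put
$$T=\lceil\tau\log^{1/3}n\rceil,\qquad \beta_l=\left(\frac2{t_0+l/\tau}+\log^{-1/4}n\right)\log n\quad(l<T),\qquad \rho=\frac2{t_0^2\tau^2}.$$
Then $H=K=2/t_0$ and $n\rho e^{y_l}\le(1+o(1))\mu_l$. In addition,
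$$\mu_{T-1}\ge1,\qquad y_{T-1}\le-(1-o(1))\log^{1/12}n.\tag{8}$$

Given a profile and a probe, define $Y_l=\frac1{2d}\log\det(\hat M_l^\top\hat M_l)$ and
$$X=\frac1{\log n}\sum_l\mu_l(Y_l-y_l),\qquad Q=\frac1{d\log n}\sum_l\mu_le^{-2y_l}|\hat M_l|^2 .$$
The inequalities $|\hat M_l|^2\ge de^{2Y_l}$ and $e^t\ge1+t$ give
$$Q\ge H+2X-o(1).\tag{9}$$

**Lemma 5.** There is a mild density $\Lambda$, determined by the evolution of the probe, such that $\Lambda=n^{d(K-X)+o(1)}$ w.o.p. Moreover, for fixed $t\ge0$,
$$\mathbb E\,n^{-tdQ/2}\le n^{-d(tH/2+(2t-t^2)K)+o(1)}.\tag{10}$$

**Proof of Lemma 5.** Given the past and $k_l$, Gram–Schmidt orthogonalization shows that $d(Y_l-Y_{l-1})$ is distributed as $\frac12\sum_{i=0}^{d-1}\log(\chi^2_{k_l-i}/k_l)$, with independent terms. Let $\Delta_l$ be this increment, replaced by zero if its absolute value exceeds $\log n/\sqrt n$. Since $k_l+1$ is binomial with mean $n/2$, the variable $\Delta_l$ has mean $O(1/n)$ and variance $(1+o(1))d/n$. For $0\le\beta=O(\log n)$, conditionally on the past,
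$$\log\mathbb Ee^{-\beta\Delta_l}=(1+o(1))\frac{d\beta^2}{2n}+O(\beta/n).$$
With $\beta=t\beta_l$, these terms sum to $(t^2dK+o(1))\log n$. Summation by parts gives, w.o.p.,
$$\sum_l\beta_l\Delta_l=d\,(X-2K+o(1))\log n .$$
Let $\Lambda_l$ be $e^{-\beta_l\Delta_l}$ divided by its conditional mean. The cases $t=1,2$ prove the first claim. The general case and (9) prove (10). ∎

The next lemma shows that contraction and survival keep their cost even after almost all the weights are fixed.

**Lemma 6.** Use Example 2 or 3, a probe $(a_0,M_0)$, and the body $S_\rho$. Let $e$ be a unit vector orthogonal to $a_0$ and the columns of $M_0$. Put
$$s=n^{-3/2},\qquad \bar a=a_0\cos s+e\sin s,\qquad \mathcal G=\sigma(W_1\bar a,W_2,\dots,W_T).$$
For sufficiently small fixed $\epsilon>0$, let
$$\mathcal E=\{Q\le H+2\epsilon,\ \ \mathcal H\le d(H+2\epsilon)\log n\}.$$
Then $\mathbb E[\xi1_{\mathcal E}\mid\mathcal G]\ge n^{-d(K+\epsilon)}$ w.h.p.

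**Proof of Lemma 6.** We first estimate a determinant, then the conditional probability of contraction, and finally include survival. Bars refer to the probe $(\bar a,M_0)$.

**Step 1.** In this step, $k_l$ and $\Pi_l$ belong to the barred probe. Condition on its pre-activation vectors, and assume that all $k_l\sim n/2$, as holds w.o.p. For $l\ge2$, the restrictions $G_l$ of $\Pi_lW_l$ to the range of $\Pi_{l-1}$ are independent standard Gaussian matrices of size $k_l\times k_{l-1}$. Put
$$b_l=\mu_le^{-2y_l},\qquad \Sigma_T=0,\qquad \Sigma_l=\frac{b_l\,\mathrm{Id}+G_{l+1}^\top\Sigma_{l+1}G_{l+1}}{k_l}.$$
The matrix $W_1M_0$ is standard Gaussian and independent of $\mathcal G$. Integrating over it gives
$$\mathbb E[n^{-d\bar Q/2}\mid\mathcal G]=\det(\mathrm{Id}+\Sigma_1)^{-d/2}.\tag{11}$$

Let $e_i$ denote the $i$th elementary symmetric function of the eigenvalues, and let $(k)_i=k(k-1)\cdots(k-i+1)$. For a standard Gaussian matrix $G$ with $k$ columns, the Cauchy–Binet formula gives $\mathbb Ee_i(G^\top\Sigma G)=(k)_ie_i(\Sigma)$. For a $k\times k$ matrix $R$,
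$$e_m(b\,\mathrm{Id}+R)=\sum_{i\le m}\binom{k-i}{m-i}b^{m-i}e_i(R).$$
It follows that
$$\mathbb Ee_m(\Sigma_l)=\frac{(k_l)_m}{k_l^m}\sum_{i\le m}\frac{b_l^{m-i}}{(m-i)!}\,\mathbb Ee_i(\Sigma_{l+1}).$$
For every $\beta$, completing the square gives
$$\frac{(k)_m}{k^m}\le e^{-m(m-1)/(2k)}\le\exp\left(-\frac{m\beta}k+\frac{(\beta+1/2)^2}{2k}\right).$$
Take $\beta=2k_l\beta_l/n$. Then $V_l(z)=\mathbb E\det(\mathrm{Id}+z\Sigma_l)$ satisfies
$$V_l(e^{2y_{l-1}})\le\exp\left(\mu_l+\frac{(2k_l\beta_l/n+1/2)^2}{2k_l}\right)V_{l+1}(e^{2y_l}),$$
where $y_0=0$. Hence $V_1(1)\le n^{H+2K+o(1)}$. By Markov's inequality, (11) is w.h.p. at least $n^{-d(H/2+K)-o(1)}$.

**Step 2.** Apply (10) with $t=1\pm\epsilon/(4K)$ to obtain
$$\mathbb E\big[n^{-d\bar Q/2};\,|\bar Q-H|>\epsilon\big]\le n^{-d(H/2+K+\epsilon^2/(16K))+o(1)}.$$
By Markov's inequality, this event w.h.p. contributes less than half of (11). Therefore, w.h.p.,
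$$\mathbb P(\bar Q\le H+\epsilon\mid\mathcal G)\ge n^{-d(K+\epsilon/2)-o(1)}.\tag{12}$$

**Step 3.** Put $\Xi=\mathbb E[\xi\mid\mathcal G,W_1M_0]$. Write $a_0=\bar a\cos s+\zeta\sin s$, where $\zeta=a_0\sin s-e\cos s$. Add an input coordinate with unit vector $\zeta'$, and consider the probe $(\bar a\cos s+\zeta'\sin s,M_0)$. Given $\mathcal G$ and $W_1M_0$, its variable $\xi'$ is an independent copy of $\xi$, and $\bar\Lambda$ is fixed. Lemma 4 with $\delta=1/3$ gives
$$\mathbb E\bar\Lambda(\Xi-1)^2=\mathbb E\bar\Lambda\xi\xi'-2\mathbb E\bar\Lambda\xi+1\le Cn^{-1/4}.$$
By (9) and Lemma 5,
$$\mathbb P(\bar Q\le H+\epsilon,\ \Xi<1/2)\le n^{-d(K-\epsilon/2)-1/4+o(1)}.$$
For $d\epsilon<1/8$, this is smaller than the bound in (12) by a power of $n$. Thus, w.h.p.,
$$\mathbb E[\xi;\,\bar Q\le H+\epsilon\mid\mathcal G]\ge2n^{-d(K+\epsilon)}.\tag{13}$$

The event $\max_{l\le T}|\bar c_l|\le(T/n)^{1/4}$ belongs to $\mathcal G$ and holds w.h.p. On it, apart from a negligible event, Lemma 2(a), (c), (d) show that the original probe is calm and $\sqrt Q=\sqrt{\bar Q}+o(1)$. By (7), the bound $n\rho e^{y_l}\le(1+o(1))\mu_l$, and the Cauchy–Schwarz inequality,
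$$\mathcal H\le(1+o(1))\,d\sqrt{HQ}\,\log n+o(1).$$
So $\bar Q\le H+\epsilon$ implies $\mathcal E$ there. Since $\xi\le n^{\bar C}$, the negligible event does not affect the conclusion drawn from (13). ∎

### F. The Relation Between Depth and Typical Fineness

**Theorem 1.** Suppose that $1\le L\le2^{n/(d+2)}$ and $L\log n/n\to\lambda\in[0,\infty]$. Then
$$\frac{I(F)}{C_d\,\rho_*^d}\longrightarrow1\quad\text{in probability},$$
where
$$\rho_*=\begin{cases}\dfrac{\log N}{N},&\lambda=0,\\[3mm] \dfrac{2}{(2\sin\vartheta-\vartheta\cos\vartheta)^2}\,\dfrac{\log^2n}{n^2},&0<\lambda<\infty,\\[3mm] \dfrac{\log^2n}{2n^2},&\lambda=\infty.\end{cases}$$
In the middle case, $\vartheta\in(0,\pi/2)$ is the unique solution of $\vartheta(2\tan\vartheta-\vartheta)=\lambda$.

**Example 4.** We have $C_1=2\pi$. With one input, the longest linear piece has length asymptotic to $2\pi\log n/n$ for one hidden layer. Its length is asymptotic to $\pi\log^2n/n^2$ for both $L=n$ and $L=n^{100}$.

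**Corollary 1.** Under the same assumptions, let $F_1$ be a random network with one hidden layer of $N$ units. Then $I(F)/I(F_1)$ tends in probability to $1$ if $\lambda=0$, and to infinity if $\lambda=\infty$. Otherwise it tends to
$$\left(\frac{\vartheta}{\cos\vartheta\,(2\sin\vartheta-\vartheta\cos\vartheta)}\right)^d>1 .$$

**Proof of Corollary 1.** Divide the two asymptotic formulas, using $\log N\sim2\log n$ when $0<\lambda<\infty$. The strict inequality follows from $2\sin\vartheta\cos\vartheta<\vartheta(1+\cos^2\vartheta)$. ∎

Theorem 1 rests on the following two bounds.

**Lemma 7.** For every $\epsilon>0$, we have $I_L\le(1+\epsilon)C_d\rho^d$ w.h.p. in each of these cases:

(i) $L=o(\tau)$ and $\rho=t\log N/N$, with fixed $t>1$;

(ii) $L$ and $\rho$ are as in Example 2, with $K+H>2$.

**Lemma 8.** For every $\epsilon>0$, we have $I_L\ge(1-\epsilon)C_d\rho^d$ w.h.p. in each of these cases:

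(i) $L=o(\tau)$ and $\rho=t\log N/N$, with fixed $0<t<1$;

(ii) $L$ and $\rho$ are as in Example 2, with $K+H<2$;

(iii) $L\le2^{n/(d+2)}$ and $\rho$ is as in Example 3, with $t_0>2$.

**Proof of Theorem 1.** By Lemma 1, it suffices to treat $I_L$. For $\lambda=0$, let $t\to1$ in both lemmas. For $0<\lambda<\infty$, Example 2 has
$$K+H=2\vartheta(2\tan\vartheta-\vartheta)/\lambda,$$
which increases from zero to infinity with $\vartheta$. At the value where it equals $2$, we have $\rho=\rho_*$. Approach this value from both sides.

For $\lambda=\infty$, the lower bound follows by letting $t_0\downarrow2$. For the upper bound, use $I_L\le I_{\lceil\lambda'\tau\rceil}$ for each fixed $\lambda'$. As $\lambda'\to\infty$, the solution $\vartheta$ tends to $\pi/2$ and the coefficient in $\rho_*$ tends to $1/2$. ∎

It remains to prove the two lemmas. In both proofs it is enough to obtain a factor $1\pm C\epsilon$ for small $\epsilon$.

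**Proof of Lemma 7.** Take $T=L$. We first reduce to a fixed list of polytopes, and then bound the probability for each.

**Step 1.** Put $D=\rho\exp(\log^{3/4}n)$. By Lemma 2(a), a fixed segment of length comparable to $D$ has hazard at least $\log^2n$ w.o.p. By (5) and Lemma 3, it lies in an activation region with negligible probability. Hence, w.o.p., no region contains two points of $n^{-3d}\mathbb Z^d\cap[0,1]^d$ at distance at least $D$.

The inradius of a convex body is at least its volume divided by its surface area. A region of volume $V\ge C_d\rho^d$ within the cube therefore contains a ball of radius $cn^{-2d}$. If its diameter exceeded $8D$, convexity would give two lattice points as above. So its diameter is at most $8D$, and its inradius is at least $cV/D^{d-1}\ge\rho n^{-o(1)}$.

Every convex body contains a polytope with at most $C(d,\epsilon)$ vertices and at least a fraction $1-\epsilon$ of its volume [15]. Shrink this polytope by $1-\epsilon$ towards the centre of the inscribed ball. Then replace each vertex by the corners of its cell in a sufficiently fine lattice of mesh $\rho n^{-o(1)}$. The resulting polytope lies in the region and has volume at least $(1-\epsilon)^{d+1}V$. It belongs to a deterministic list of $\rho^{-d}n^{o(1)}$ polytopes.

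Suppose that $V\ge(1+C\epsilon)C_d\rho^d$. Use the probe at a vertex of this polytope. By (1) and Lemma 3, one of $\rho^{-d}n^{o(1)}$ fixed bodies, each of volume at least $\operatorname{vol}S_\rho$, must survive.

**Step 2.** In case (i), Lemma 2(a) and (6) give $\mathcal H\ge(td-o(1))\log N$ w.o.p. There are $N^{d+o(1)}$ bodies, so (5) completes the proof.

In case (ii), all the probes are calm w.h.p. For a calm probe, (6) and $n\rho e^{y_l}\sim\mu_l$ give
$$\mathcal H\ge d\sum_l\mu_le^{Y_l-y_l-o(1)}\ge d\,(H+X-o(1))\log n .$$
Survival with $\mathcal H>\bar C\log n$ has probability at most $n^{-\bar C}$. Otherwise, by Lemma 5, survival with a calm probe forces $\Lambda\xi\ge n^{d(K+H)-o(1)}$, apart from a negligible event. By Lemma 4, this has probability at most $n^{-d(K+H)+o(1)}$. There are $n^{2d+o(1)}$ bodies and $K+H>2$, so w.h.p. none survives. ∎

**Proof of Lemma 8.** We look for a surviving ball at a point of $J=[1-2\epsilon,1-\epsilon]^d$. By (1) and Lemma 3, survival of $(1-\epsilon)S_\rho$ there gives a region of volume at least $(1-C\epsilon)C_d\rho^d$. Step 1 treats case (i). Steps 2 and 3 find a ball that survives along the profile. Step 4 treats all later layers.

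**Step 1.** Take $T=L$ and $\delta=(1-t)/4$. Let $\mathcal X$ be a lattice in $J$ of mesh $n^{2\delta}/N$, so that $|\mathcal X|\ge cN^{d(1-2\delta)}$. Attach $S_\rho$ to the probe at each point. By (7) and Lemma 2(a), every hazard is w.o.p. at most $(td+o(1))\log N$. Thus
$$\mathbb E\xi_x^2\le N^{td+o(1)}=o(|\mathcal X|).$$
For distinct points, Lemma 4 gives $\mathbb E\xi_x\xi_{x'}\le1+o(1)$. By Chebyshev's inequality, some $\xi_x$ is positive w.h.p., and its body survives.

**Step 2.** In cases (ii) and (iii), $K\le H$ and $K+H<2$. Choose $\epsilon$ and $\delta$ so small that
$$K+H+3\epsilon<2-2\delta,\qquad K+3\epsilon<1-4\delta.\tag{14}$$
Take a lattice in $J$ of mesh $n^{-2+2\delta}$, and expose the first $l_0=\lfloor n^{1-\delta}\rfloor$ layers. At each point, $S_\rho$ is hit in these layers with probability at most $n^{-\delta+o(1)}$. Let $\mathcal X$ be the set of points where it is not hit. Then w.h.p. $|\mathcal X|\ge cn^{d(2-2\delta)}$, and Lemma 2 holds up to $l_0$ for all pairs. Condition on such a realization.

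For $x\in\mathcal X$, restart a probe from $a_x=a_{l_0}(x)$ and an orthonormal basis $U_x$ of the range of $M_{l_0}(x)$. By Lemma 2(a),
$$M_{l_0}(x)\,(1-\epsilon)S_\rho\subset U_xS_\rho .$$
If $S_\rho$ survives for the restarted probe, then $(1-\epsilon)S_\rho$ is not hit for the original probe up to layer $l_0+T$.

Append to $W=W_{l_0+1}$ one independent Gaussian column for each $x$, with coordinate vector $e_x$. This does not change the network. Apply Lemma 6 with $e=e_x$, and define
$$P_x=\mathbb E[\xi_x1_{\mathcal E_x}\mid\mathcal G_x],\qquad f_x=\frac{\xi_x1_{\mathcal E_x}}{P_x}\,1\big[P_x\ge n^{-d(K+\epsilon)}\big].$$
Then
$$\mathbb Ef_x=1-o(1),\qquad \mathbb E[f_x\mid\mathcal G_x]\le1,\qquad f_x\le n^{d(K+H+3\epsilon)}.\tag{15}$$
Also, $f_x>0$ implies survival.

**Step 3.** We bound the second moment of $Z=\sum_xf_x$. By (14) and (15), the diagonal contributes $o(|\mathcal X|^2)$.

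For any distinct $x,x'$, inequality (9) and Lemmas 4 and 5 give
$$\mathbb Ef_xf_{x'}\le n^{2d(K+\epsilon)}\,\mathbb E[\xi_x\xi_{x'};\,Q_x\le H+2\epsilon]\le n^{d(K+3\epsilon)+o(1)}.$$
The fraction of pairs at distance less than $n^{-1+4\delta}$ is $O(n^{-d(1-4\delta)})$. By (14), these pairs also contribute $o(|\mathcal X|^2)$.

Consider any remaining pair, and condition on $\mathcal G_x$. The variable $f_x$ depends only on the restriction of $W$ to
$$E=\operatorname{span}(a_x\sin s-e_x\cos s,\ U_x).$$
The variable $f_{x'}$ depends only on its restriction to $E'$, the projection of $\operatorname{span}(a_{x'},U_{x'},e_{x'})$ onto $\bar a_x^\perp$.

These spaces are almost orthogonal. Let $\phi\ge c/n$ be the angle between $a_x$ and $a_{x'}$. Take $z=\alpha a_{x'}+m'+\alpha'e_{x'}$, with $m'$ in the range of $U_{x'}$. By Lemma 2(e), the projection of $m'$ onto $\operatorname{span}(a_x,a_{x'})$ has length at most $n^{-c}|m'|$. Hence
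$$\operatorname{dist}(z,\mathbb R\bar a_x)\ge\operatorname{dist}\big(z,\operatorname{span}(a_x,e_x)\big)\ge c\,(|\alpha|\sin\phi+|m'|).$$
For a unit vector $u\in E$, the same lemma gives
$$|u\cdot z|\le(n^{-c}+s/\sin\phi)(|\alpha|\sin\phi+|m'|).$$
So unit vectors of $E$ and $E'$ have inner product at most $\eta=n^{-c}$, after decreasing $c$.

Gaussian hypercontractivity [16] states that nonnegative functions of two jointly Gaussian vectors with maximal correlation at most $\eta$ satisfy $\mathbb Efg\le\|f\|_{1+\eta}\|g\|_{1+\eta}$. With (15), it yields
$$\mathbb E[f_xf_{x'}\mid\mathcal G_x]\le n^{C\eta}\,\mathbb E[f_{x'}\mid\mathcal G_x]^{1/(1+\eta)}.$$
Jensen's inequality now gives $\mathbb Ef_xf_{x'}\le1+o(1)$. Therefore $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, and $Z>0$ w.h.p. This proves case (ii), since $l_0+T\ge L$.

**Step 4.** In case (iii), choose the first $x$ with $f_x>0$. This choice uses no layer after $l_1=l_0+T$. All restarted probes are calm w.h.p., and one layer at most doubles $|M_l|$ w.o.p. Thus $Q_x\le H+2\epsilon$ and (8) imply, for the original probe at $x$,
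$$|M_{l_1}|\le\exp\big(-\tfrac12\log^{1/12}n\big).\tag{16}$$

The probability that a later layer has fewer than two active units at $x$ is at most $L(n+1)2^{-n}=o(1)$. Set $M_l=0$ from such a layer onwards. Given the past and $k_l=k\ge1$, the length of a column of $M_{l-1}$ is multiplied by $\chi_k/\chi_{k+1}$, with independent numerator and denominator. Since $(\log\Gamma)''(t)\ge1/t$,
$$\mathbb E\left(\frac{\chi_k}{\chi_{k+1}}\right)^{1/2}=\frac{\Gamma(k/2+1/4)^2}{\Gamma(k/2)\,\Gamma(k/2+1/2)}\le e^{-1/(8n)}.$$
Hence $e^{(l-l_1)/(8n)}|M_lu|^{1/2}$ is a supermartingale for each coordinate vector $u$. Its maximal inequality shows that, w.h.p.,
$$\sum_{l\ge l_1}|M_l|\le Cn\log^2n\,|M_{l_1}|.$$
By (16), it follows that $n\rho\sum_{l\ge l_1}|M_l|=o(1)$.

The conditional probability of a hit in layer $l+1$ is at most $Cn\rho|M_l|$. By (2), the conditional mean of $\rho|\alpha_{l+1}-\alpha_l|$ is at most $C\rho|M_l|$. Stop before the sum of these bounds exceeds a fixed small number, and apply Markov's inequality. We find that w.h.p. no later unit hits the ball, and $\rho|\alpha_l|=o(1)$ for all $l\le L$. The sign comparison in Lemma 3 therefore applies through layer $L$. ∎

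## III. Numerical Illustration

The table evaluates the formulas of Theorem 1 and Corollary 1; it is not a simulation. The last column is the factor by which depth increases $I(F)^{1/d}$, compared with one hidden layer having the same number of units.

| $\vartheta$ | $\lambda$ | $\rho_*n^2/\log^2n$ | Loss factor |
|---|---|---|---|
| $\pi/6$ | 0.33 | 6.70 | 1.11 |
| $\pi/4$ | 0.95 | 2.71 | 1.29 |
| $\pi/3$ | 2.53 | 1.37 | 1.73 |
| $5\pi/12$ | 8.06 | 0.79 | 3.17 |
| $\to\pi/2$ | $\infty$ | 0.50 | $\infty$ |

## IV. Conclusion

We determined the fineness of wide Gaussian ReLU networks to first order. While the depth is small compared with $n/\log n$, only the total number of units matters. Once it is large compared with $n/\log n$, only the width matters. The exponential advantage proved in [1] therefore belongs to a vanishing fraction of the parameters.

Our result assumes a fixed input dimension, equal widths, and zero biases after the first layer. Other bias scales, the second-order fluctuations of $I(F)$, and the effect of training are not treated here.
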